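# Overlap Is Automatic for Rotation-Invariant Kernels in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel estimators of treatment effects learn at an effective sample size $n\kappa$, where $\kappa$ compares the kernel covariance operators of the two arms. We ask how small $\kappa$ can be when the assignment rule is arbitrary, provided each arm has probability at least $p$. For covariates uniform on the sphere in $\mathbb R^d$ and a Gaussian, Matérn or neural tangent kernel with eigenvalues $\rho_k$, the answer is
$$\min_{k\ge0}\Big\{\frac{p^{2k+1}}{k!}+\frac1{n\rho_k}\Big\}$$
up to lower-order factors. The lower bound holds for every bounded rotation-invariant kernel. In particular, for fixed $p$ and $n$ polynomial in $d$, overlap is bounded below by a constant under every assignment rule, including deterministic ones. This also holds for log-concave covariates of large effective dimension. When $\log n=d^\beta$ with $\beta\le1$, the worst effective sample size over kernels and assignments is $n^{1-\beta+o(1)}$. We give matching minimax bounds for treatment effects. The main tool is a dimension-free Remez inequality that charges a polynomial only for its low-degree part.

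## 1 Introduction

Overlap is usually regarded as harder to justify as covariates are added. With many covariates, treatment may become almost perfectly predictable, and a propensity score bounded away from 0 and 1 is then a strong restriction (D'Amour et al., 2021).

Kim (2026) estimates the conditional average treatment effect (CATE) under a weaker condition. The outcome functions lie in a reproducing kernel Hilbert space (RKHS), and the covariance operators of the two arms need only be comparable within a factor $1/\kappa$ after adding $I/n$. A two-stage kernel ridge regression (KRR) then attains the regression rate of the contrast class with $n\kappa$ observations. In that work $\kappa$ is an assumed property of the assignment. The only unconditional bound given is $\kappa\gtrsim1/n$, which yields no convergence.

The condition involves the kernel as well as the assignment, so it suggests a question: *how much overlap does the kernel guarantee by itself?* For a Sobolev kernel in fixed dimension, a smooth bump supported in one arm shows that $1/n$ is the true worst case. We show that high dimensions behave in the opposite way, and we determine the worst case.

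### 1.1 Contribution

Let $\kappa_n^\star(p)$ be the smallest overlap among all assignment rules that give each arm probability at least $p$.

- **Theory:** On the sphere we determine $\kappa_n^\star(p)$, kernel by kernel, up to lower-order factors (Theorem 6). For $n\le d^\gamma$, the worst effective sample size over rotation-invariant kernels is $\min_k(np^{2k+1}+d^k)$, up to constants and powers of $\log(1/p)$ (Corollary 7). For fixed $p$ and larger $n$, the worst overlap is $m^{-m}e^{O(m)}$ with $m=\log n/\log d$ (Corollary 8). The same formula gives the minimax error for the average treatment effect (ATE) and for the hardest one-dimensional contrast class (Theorem 10). Constant overlap is also automatic for log-concave covariates (Theorem 9).
- **Methodology:** We prove a graded Remez inequality on the sphere (Theorem 5). It controls a polynomial of high degree from an arbitrary set at the price of a lower degree $k$, without multiplying the components above degree $k$ by that price. Truncation followed by ordinary anti-concentration gives the wrong exponents.

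### 1.2 Related Work

**Overlap in Kernel Models.** Operator overlap is used by Kim (2026) and Kim et al. (2025). Mou et al. (2023) characterize the risk of linear functionals in an RKHS for a given assignment rule. We compute the worst case over assignment rules. D'Amour et al. (2021) and Ghosh and Cruz-Cortés (2018) study the strength of pointwise overlap in high dimensions.

**Extrapolation of Polynomials.** The closest work is Kalavasis et al. (2024). They use the inequality of Carbery and Wright (2001) to transfer the error of a low-degree polynomial from a subset to a log-concave population. Cai et al. (2025) identify and estimate the ATE without overlap under polynomial outcome models. The idea that anti-concentration can replace overlap comes from this line of work. See also Nazarov et al. (2003) for dimension-free Remez inequalities on convex bodies, and Dicke and Veselić (2022) for thick subsets of spheres.

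**Kernels in High Dimensions.** Rotation-invariant kernel methods are known to behave like low-degree polynomial regression (El Karoui, 2010; Ghorbani et al., 2021; Donhauser et al., 2021). We use this fact through the decay of their eigenvalues. Section 4.3 explains why combining it with existing extrapolation bounds is not enough.

### 1.3 Notation

Constants $c,C>0$ may change between occurrences. They are absolute unless a dependence is indicated, and none depends on $d$. The symbol $\tilde O$ hides powers of $\log n$. We write $\sigma$ for the uniform probability measure on $\mathbb S^{d-1}$, $\|\cdot\|_q$ for $L^q$ norms, and $\|\cdot\|=\|\cdot\|_2$. The degree-$k$ spherical harmonic component of $f$ is $f_k$, and $f_{\le k}$, $f_{>k}$ are the corresponding sums. The first coordinate function is $u$.

## 2 Problem Setup

### 2.1 Treatment Regime and Overlap

The data are $n\ge2$ independent copies of $(x,a,y)$, with $x\sim\mathcal P_x$, $\mathbb P(a=1\mid x)=\pi(x)$ and $y=f_a^\star(x)+\varepsilon$. Under consistency and unconfoundedness, the CATE is $h^\star=f_1^\star-f_0^\star$ and the ATE is $\tau^\star=\mathbb E h^\star(x)$. Let $\mathcal F$ be an RKHS whose kernel satisfies $K(x,x)\le1$.

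**Definition 1 (Overlap).** Let $\kappa_n(\pi)$ be the largest $\kappa\in(0,1]$ such that
$$\kappa\,\mathbb E[f(x)^2\mathbf 1(a\ne b)]\le\mathbb E[f(x)^2\mathbf 1(a=b)]+\frac1n\|f\|_{\mathcal F}^2\qquad\text{for all }f\in\mathcal F,\ b\in\{0,1\}.\tag{1}$$
For $0<p\le1/2$, set $\kappa_n^\star(p)=\inf\{\kappa_n(\pi):p\le\mathbb E\pi(x)\le1-p\}$.

Condition (1) is Assumption 4 of Kim (2026), written with quadratic forms. Since $\|f\|_\infty\le\|f\|_{\mathcal F}$, we always have $\kappa_n^\star(p)\ge1/n$.

### 2.2 Two Models of High-Dimensional Covariates

> **Model 1 (Sphere).** $\mathcal P_x=\sigma$, and $K(x,x')$ is a continuous function of $\langle x,x'\rangle$.

The kernel may depend on $n$ and $d$. Its integral operator has an eigenvalue $\rho_k\ge0$ on the harmonics of degree $k$, and $\|f\|_{\mathcal F}^2=\sum_k\|f_k\|^2/\rho_k$. The dimension $N_k$ of these harmonics is nondecreasing in $k$. Since $\sum_kN_k\rho_k\le1$,
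$$\frac1{\rho_k}\ge N_k\ge\binom{d+k-2}{k}\ge\frac{(d-1)^k}{k!}.\tag{2}$$

Examples include the following.

- **Power series kernels:** $K=\sum_j\alpha_j\langle x,x'\rangle^j$ with $\alpha_j\ge0$. These include neural tangent kernels (NTKs) of fully connected networks. They satisfy $\rho_{k+2}\le\rho_k$, because the Funk–Hecke formula gives the ratio $(j-k)/(j+k+d)$ for consecutive nonzero eigenvalues of $\langle x,x'\rangle^j$.
- **Gaussian mixtures:** $K=\int e^{-t|x-x'|^2}\nu(dt)$ for a probability measure $\nu$ on $[0,\infty)$. These power series kernels include Gaussian, Laplace and Matérn kernels of any bandwidth. Here $\rho_k$ is nonincreasing, because the Gaussian eigenvalues are proportional to the Bessel values $I_{k+d/2-1}(2t)$.

> **Model 2 (Log-Concave).** $\mathcal P_x$ is log-concave on $\mathbb R^d$ with nonsingular covariance $V$, and $K$ is a Gaussian mixture.

Let $\chi\ge1$ be the Poincaré constant of $z=V^{-1/2}(x-\mathbb Ex)$, so that $\operatorname{Var}g(z)\le\chi\,\mathbb E|\nabla g(z)|^2$. Define
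$$d_{\rm eff}=\frac{(\operatorname{Tr}V)^2}{\chi^2\operatorname{Tr}V^2}.$$
For Gaussian laws and the uniform law on a cube, $\chi$ is an absolute constant. In general $\chi\le C\log(2d)$ (Klartag, 2023).

### 2.3 Assumptions

**Assumption 2 (Outcomes).** We have $\|f_0^\star\|_{\mathcal F},\|f_1^\star\|_{\mathcal F}\le1$. Given $(x,a)$, the noise is centered and sub-Gaussian with parameter 1.

**Assumption 3 (Both Arms Are Present).** We have $p\le\mathbb E\pi(x)\le1-p$. Under Model 1, also $p\ge8e^{-d/8}$.

Nothing else is required of $\pi$. It may be the indicator of an arbitrary measurable set.

### 2.4 Fundamental Limits of Overlap

An example indicates the answer under Model 1. Treat exactly the units in a slab $S=\{|u|\le b\}$ of mass $p$, and take $f=u^k$ in (1). The slab has width of order $p/\sqrt d$, whereas the norm of $u^k$ comes from $|u|\approx\sqrt{k/d}$. The slab therefore carries a fraction of about $p^{2k+1}/k!$ of $\|f\|^2$. The penalty contributes a fraction of about $1/(n\rho_k)$. Accordingly, with $1/0=\infty$, we define
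$$\Theta=\min\Big\{1,\ \inf_{k\ge0}\Big(\frac{p^{2k+1}}{k!}+\frac1{n\rho_k}\Big)\Big\},\qquad J=\min\{j\ge1:N_{j+1}\ge n\},\qquad L=\log\frac ep.$$
By (2), only degrees $k\le J$ affect $\Theta$. We will show that no other set or function does substantially worse than this example.

## 3 Methodology: A Graded Remez Inequality

### 3.1 The Estimator

We use Algorithm 1 of Kim (2026) without change. It fits $\hat f_0,\hat f_1$ by KRR in $\mathcal F$ with regularizer of order $\log n/n$. It forms the pseudo-outcomes $y_i-\hat f_0(x_i)$ for treated units and $\hat f_1(x_i)-y_i$ for controls. Its output $\hat h$ is the KRR fit to these values in an RKHS $\mathcal H$, with regularizer $\lambda\gtrsim\log n/n$.

**Proposition 4 (Kim, 2026, Theorem D.1).** Let Assumption 2 hold. Suppose $\mathcal H$ has a feature map $\psi$ of norm at most 1, and $\|h^\star\|_{\mathcal H}\le2$. Put $\Sigma=\mathbb E[\psi(x)\otimes\psi(x)]$. For a positive trace-class operator $R$, put $S_\lambda=R^{1/2}(\Sigma+\lambda I)^{-1}R^{1/2}$. With probability at least $1-n^{-10}$,
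$$\|R^{1/2}(\hat h-h^\star)\|_{\mathcal H}^2=\tilde O\Big(\frac{\operatorname{Tr}S_\lambda}{n\kappa_n(\pi)}+\lambda\|S_\lambda\|_{\rm op}\Big).$$

It remains to bound $\kappa_n(\pi)$ from below.

### 3.2 The Inequality

The penalty in (1) absorbs all degrees above $J$. However, the degree that minimizes $\Theta$ is usually smaller than $J$. The following inequality handles the degrees in between.

**Theorem 5 (Graded Remez Inequality).** Let $8e^{-d/8}\le p\le1/2$, and let $w:\mathbb S^{d-1}\to[0,1]$ satisfy $\int w\,d\sigma\ge p$. For every integer $J\ge1$, every real polynomial $f$ of degree at most $J$, and every $0\le k\le J$,
$$\|f\|^2\le(CL)^J\Big\{\frac{k!}{p^{2k+1}}\int wf^2\,d\sigma+\|f_{>k}\|^2\Big\}.$$

**Discussion.** The large factor $k!/p^{2k+1}$ does not multiply the second term. The proof, in Appendix A, has two steps. Smallness of $f$ at a point spreads to distance $p/\sqrt J$, except at a set of points of mass $p/4$. We then pass a circle through two such points and a third point where $f$ is large. On this circle $f_{\le k}$ is determined by $k$ derivatives at each of the first two points. One point would require $2k$ derivatives and would double the exponent.

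## 4 Bounds for the Worst-Case Overlap

### 4.1 Results under Model 1 (Sphere)

**Theorem 6 (Worst-Case Overlap).** Consider Model 1 with $8e^{-d/8}\le p\le1/2$.

1. Every kernel satisfies $\kappa_n^\star(p)\ge(CL)^{-J}\Theta$.
2. If $\rho_{k+2}\le\rho_k$ for all $k$ and $J\le d$, then $\kappa_n^\star(p)\le\kappa_n(\mathbf 1_S)\le C^J\Theta$, where $S$ is the slab of Section 2.4.

**Discussion.** The proof is in Appendix B.1. When $n$ is polynomial in $d$, the integer $J$ is bounded, and the two bounds differ by a power of $\log(e/p)$. When $d\le n\le\exp(d^\beta)$ with $\beta<1$ and $L=d^{o(1)}$, they differ by $n^{o(1)}$. If $\mathcal P_x$ merely has density at most $B$ with respect to $\sigma$, part 1 holds with $p/B$ in place of $p$ and an additional factor $1/B$.

**Corollary 7 (Polynomial Sample Size).** In the setting of Theorem 6, fix $\gamma>0$, and let $n\le d^\gamma$ with $d$ sufficiently large. Every kernel satisfies
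$$n\kappa_n^\star(p)\ge c_\gamma L^{-\lceil\gamma\rceil}\min_{k\ge0}\big(np^{2k+1}+d^k\big).$$
A power series kernel with $\alpha_k\ge b_0^{k+1}$ for all $k$ and some $b_0>0$ satisfies
$$n\kappa_n^\star(p)\le C_{\gamma,b_0}\min_{k\ge0}\big(np^{2k+1}+d^k\big).$$

**Discussion.** For fixed $p$, the first bound gives $\kappa_n^\star(p)\ge c_{\gamma,p}$. In this regime operator overlap can be weak only if one arm is rare. When an arm is rare, targeted assignment is polynomially more costly than randomization. For example, take $n=d^3$ and $p=d^{-1/2}$. Randomization gives an effective sample size of at least $np=d^{5/2}$, whereas the worst assignment gives $d^{3/2}$ up to logarithms. The Laplace kernel $e^{-|x-x'|}$ meets the coefficient condition, since its coefficients decay polynomially.

**Corollary 8 (Breakdown of Automatic Overlap).** Consider Model 1 with $p$ fixed and $n\ge d$, and put $m=\log n/\log d$. Fix $\beta<1$. If $\log n\le d^\beta$ and $d$ is sufficiently large, every kernel satisfies
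$$\kappa_n^\star(p)\ge(C_{p,\beta}\,m)^{-m}.$$
In the same range, a power series kernel with $\alpha_k\ge b_0^{k+1}$ for all even $k$ satisfies
$$\kappa_n^\star(p)\le(m/C_{b_0})^{-m}.$$
For such kernels, if $d\to\infty$ and $\log\log n/\log d\to\beta\in[0,\infty)$, then
$$\kappa_n^\star(p)=n^{-\min(\beta,1)+o(1)}.$$

**Discussion.** The Laplace kernel and the two-layer ReLU NTK meet this condition. For them, the fixed-dimensional exponent in $\kappa\approx1/n$ appears only once $\log n\ge d^{1-o(1)}$. Both corollaries are proved in Appendix B.2.

### 4.2 Results under Model 2 (Log-Concave)

**Theorem 9 (Automatic Overlap).** Under Model 2, if $n\le d_{\rm eff}^\gamma$ for some $\gamma>0$, then for every $0<p\le1/2$,
$$\kappa_n^\star(p)\ge c_\gamma\,p^{8\gamma+1}.$$

**Discussion.** The constant does not depend on the covariate law or on the smoothness and bandwidth of the kernel. Matérn kernels on a high-dimensional cube are an example. The power of $p$ is not optimized. The proof is in Appendix C.

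### 4.3 Comparison with Prior Work

The transfer inequality of Kalavasis et al. (2024) costs a factor $(Cj/p)^{2j}$ in squared error for polynomials of degree $j$. To use it in an RKHS, one must truncate at a degree where the remainder is of order $1/n$. For a general rotation-invariant kernel this degree is about $J$.

When $\log n=d^\beta$, we have $J\sim m/(1-\beta)$. Even granting their constant on the sphere, this route gives only $\kappa\ge n^{-2\beta/(1-\beta)+o(1)}$, which is vacuous for $\beta\ge1/3$. The best possible constant for polynomials of degree $J$ would give the exponent $\beta/(1-\beta)$, which is vacuous for $\beta\ge1/2$. Theorem 5 gives the correct exponent $\beta$ on the whole range. In the example after Corollary 7, truncation certifies an effective sample size of at most $np^5=d^{1/2}$, against the true value $d^{3/2}$.

## 5 Minimax Bounds for Treatment Effects

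Let $\underline\kappa\le1$ be the lower bound of Theorem 6 under Model 1, or that of Theorem 9 under Model 2. Put $n_{\rm eff}=\max(1,n\underline\kappa)$.

**Theorem 10 (Estimation without an Overlap Assumption).** Under Assumptions 2 and 3, with $\mathcal H$ as in Proposition 4, each of the following holds with probability at least $1-n^{-10}$.

1. **Polynomial Decay:** If the $j$-th eigenvalue of $\Sigma$ is $O(j^{-2\ell})$ for a fixed $\ell>1/2$, then $\lambda\asymp n_{\rm eff}^{-2\ell/(2\ell+1)}$ gives $\|\hat h-h^\star\|^2=\tilde O\big(n_{\rm eff}^{-2\ell/(2\ell+1)}\big)$.
2. **Finite Rank:** If $\dim\mathcal H=D$, then $\lambda\asymp\log n/n$ gives $\|\hat h-h^\star\|^2=\tilde O(D/n_{\rm eff})$.
3. **ATE:** If $\mathcal H=\mathcal F$, then $\lambda\asymp\log n/n$ gives $(\int\hat h\,d\mathcal P_x-\tau^\star)^2=\tilde O(1/n_{\rm eff})$.

Conversely, consider Model 1 with standard Gaussian noise, $J\le d$ and $\Theta<1$. In each case below there is a known deterministic assignment with $\mathbb E\pi=p$ under which every estimator has squared error at least $C^{-J}/(n\Theta)$, with probability at least $1/4$, for some outcomes satisfying Assumption 2.

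4. **CATE:** $\rho_{k+2}\le\rho_k$ for all $k$, the loss is $L^2$, and $h^\star$ is known to lie in a suitable one-dimensional subspace of $\mathcal F$.
5. **ATE:** $\rho_k$ is nonincreasing.

**Discussion.** The proof is in Appendix B.3. For fixed $p$ and polynomial sample size, $n_{\rm eff}\asymp n$, so the oracle CATE rates hold under every assignment rule. For Gaussian, Laplace and Matérn kernels on the sphere, parts 3 and 5 show that the minimax squared error for the ATE over all assignments is $1/(n\Theta)$, up to $(CL)^J$ and powers of $\log n$. The losses in Corollaries 7 and 8 are therefore intrinsic to the estimation problem.

---

# Supplementary Materials

**Appendix Roadmap.** Appendix A proves Theorem 5. Appendix B derives the results on the sphere and the estimation bounds. Appendix C treats log-concave covariates. Appendix D contains two technical lemmas, and Appendix E states the limitations.

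## A Proof of Theorem 5 (General Theory)

We use the elementary bound
$$|e^{i\theta}-\xi|\ge\tfrac14\operatorname{dist}(\theta,\arg\xi),\qquad\theta\in\mathbb R,\ \xi\in\mathbb C,\tag{3}$$
where dist is angular distance and $\arg0=0$. It follows by computing the distance from $e^{i\theta}$ to the ray of direction $\arg\xi$.

### A.1 Local Growth

The first lemma averages over great circles, in the spirit of Kane (2011). Given $x$, let $v$ be uniform on the unit sphere of $x^\perp$.

**Lemma A.1.** Let $f$ be a polynomial of degree at most $J$ that is not identically zero on the sphere, and let $0<r\le1$. For all $x$ outside a set of measure at most $7r$,
$$\big(\mathbb E_vf(x\cos z+v\sin z)^2\big)^{1/2}\le4\cdot6^{4J}|f(x)|\qquad\text{for all real }|z|\le\frac r{12\sqrt J}.$$

*Proof.* Let $x\sim\sigma$. Almost surely $f(x)\ne0$. For complex $z$, write
$$g(z)=f(x\cos z+v\sin z)=e^{-iJz}P(e^{iz}),\qquad\deg P\le2J.$$
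For real $\theta$ put $H(\theta)=\sup_{|z|\le r}|g(\theta+z)|/|g(\theta)|$, where the supremum is over complex $z$. Let $\xi_l$ be the roots of $P$ and put $s_l=2r/|e^{i\theta}-\xi_l|$. If there are fewer than $2J$ roots, set the remaining $s_l$ to zero.

Since $|e^{iz}-1|\le2r$, we have $H(\theta)\le e^J\prod_l(1+s_l)$. The arithmetic–geometric mean inequality and the bound $\sqrt{1+s}\le\sqrt2+\sqrt s\,\mathbf 1(s>1)$ give
$$H(\theta)^{1/(4J)}\le\frac{e^{1/4}}{2J}\sum_{l=1}^{2J}\sqrt{1+s_l}\le2+\frac{e^{1/4}}{2J}\sum_{l=1}^{2J}\sqrt{s_l}\,\mathbf 1(s_l>1).$$
By (3), the average of $\sqrt{s_l}\,\mathbf 1(s_l>1)$ over the circle is at most
$$\frac16\int_{-8r}^{8r}\sqrt{8r/|t|}\,dt=\frac{16r}3.$$
Rotating the pair $(x,v)$ in its own plane preserves its law, so $H(\theta)$ has the law of $H(0)$. Hence $\mathbb E\big(H(0)^{1/(4J)}-2\big)_+\le7r$. By Markov's inequality, $\mathbb E_vH(0)^{1/(4J)}\le3$ for all $x$ outside a set of measure at most $7r$.

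Fix such an $x$, and expand $g(z)=\sum_jc_j(v)z^j$. Cauchy's estimate gives $|c_j(v)|\le r^{-j}|f(x)|H(0)$, and so
$$\|c_j\|_{1/(4J)}\le3^{4J}r^{-j}|f(x)|.$$
A monomial of degree $i$ in $v$ carries the factor $\sin^iz$. Therefore $c_j$ has degree at most $j$ in $v$, and Lemma D.1 yields
$$\|c_j\|_2\le2\cdot6^{4J}\big(\sqrt{32J}/r\big)^j|f(x)|.$$
For $|z|\le r/(12\sqrt J)$, the sum $\sum_j|z|^j\|c_j\|_2$ is dominated by a geometric series of ratio $1/2$. This proves the claim. ∎

### A.2 Interpolation from Two Arcs

**Lemma A.2.** Let $g=g_1+g_2$, where $g_1$ and $g_2$ are trigonometric polynomials of degrees at most $k$ and $J$, with $k\le J$ and $J\ge1$. Let $0<\delta\le1$ and $|e^{it_0}-e^{it_1}|\ge1$. Suppose the root mean square of $g$ on each interval $[t_j-\delta,t_j+\delta]$, $j=0,1$, is at most $\eta$. Suppose the root mean square of $g_2$ on the circle is at most $\eta'$. Then
$$\sup_t|g(t)|\le C^J(\delta^{-k}\eta+\eta').$$

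*Proof.* We may assume $g\ne0$. Write $g,g_1,g_2$ as Laurent polynomials $G,G_1,G_2$ in $\zeta=e^{it}$, and put $\zeta_j=e^{it_j}$. The polynomial $P=\zeta^JG$ has at most $2J$ roots $\xi_l$. If $|\zeta-\zeta_j|\le\delta$ and $|t-t_j|\le\delta$, then
$$\log|P(\zeta)|\le\log|g(t)|+\sum_l\log\Big(1+\frac{2\delta}{|e^{it}-\xi_l|}\Big).$$
Average over $t$. By Jensen's inequality, the first term contributes at most $\log\eta$. By (3), each remaining term contributes at most $\int_0^1\log(1+8/s)\,ds$. Thus $|\zeta^kG(\zeta)|\le C^J\eta$ on the disc $|\zeta-\zeta_j|\le\delta/2$.

Each coefficient of $G_2$ has modulus at most $\eta'$. Hence $|\zeta^kG_2(\zeta)|\le C^J\eta'$ on the larger disc $|\zeta-\zeta_j|\le1/2$.

Apply Cauchy's estimate on these two discs separately. The polynomial $Q=\zeta^kG_1=\zeta^kG-\zeta^kG_2$ has degree at most $2k$. Its Taylor coefficients of orders $0,\dots,k$ at $\zeta_0$ and $\zeta_1$ are bounded by $A=C^J(\delta^{-k}\eta+\eta')$.

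Hermite interpolation gives
$$Q=(\zeta-\zeta_1)^{k+1}U_0+(\zeta-\zeta_0)^{k+1}U_1,$$
where $U_j$ is the Taylor polynomial of order $k$ at $\zeta_j$ of $Q(\zeta)(\zeta-\zeta_{1-j})^{-k-1}$. Since $|\zeta_0-\zeta_1|\ge1$, the coefficient of order $i\le k$ of the second factor has modulus at most $\binom{k+i}i\le4^k$. It follows that $|Q|\le C^{k+1}A$ on the unit circle. Adding $\sup|g_2|\le(2J+1)\eta'$ completes the proof. ∎

### A.3 Proof of the Theorem

We may assume $f\ne0$. Put $\epsilon^2=2p^{-1}\int wf^2\,d\sigma>0$.

**The Small Set.** Markov's inequality gives $\int w\mathbf 1(|f|>\epsilon)\,d\sigma\le p/2$, so $\sigma(|f|\le\epsilon)\ge p/2$. Remove the exceptional set of Lemma A.1 with $r=p/28$, and put $\delta=p/(336\sqrt J)$. This leaves a set $E$ with $\sigma(E)\ge p/4$. By Lemmas A.1 and D.1, for $x\in E$, $|z|\le\delta$ and $q\ge2$,
$$\big(\mathbb E_v|f(x\cos z+v\sin z)|^q\big)^{1/q}\le(Cq)^{J/2}\epsilon.\tag{4}$$

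**Good Event.** Let $x,x',x''$ be independent with law $\sigma$, and define
$$\mathscr E=\big\{x\in E,\ x'\in E,\ \langle x,x'\rangle\le\tfrac12,\ |f(x'')|\ge\tfrac12\|f\|\big\}.$$
The cap $\{\langle x,\cdot\rangle>1/2\}$ has measure at most $e^{-d/8}\le p/8$ (Ball, 1997, Lemma 2.2). The Paley–Zygmund inequality and Lemma D.1 give $\sigma(|f|\ge\|f\|/2)\ge C^{-J}$. Therefore
$$\mathbb P(\mathscr E)\ge C_0^{-J}p^2\tag{5}$$
for an absolute constant $C_0$.

**The Circle.** Almost surely the three points are distinct, so they lie on a unique circle. This circle is contained in the sphere and has radius at most 1. Parametrize it by angle as $\Gamma(t)$, with $\Gamma(0)=x$, oriented so that $x'=\Gamma(t_1)$ is reached before $x''$. The construction commutes with orthogonal maps, which has two consequences for each fixed $t$.

- The point $\Gamma(t)$ has law $\sigma$.
- Given $x$ and the Gram matrix of the triple, $\Gamma(t)$ has the law of $x\cos z+v\sin z$ for a fixed $z$ with $0\le z\le|t|$. The same holds for $\Gamma(t_1+t)$ with $x'$ in place of $x$.

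Let $T_0$ be $\mathbf 1(x\in E)$ times the root mean square of $f\circ\Gamma$ on $[-\delta,\delta]$. Let $T_1$ be $\mathbf 1(x'\in E)$ times its root mean square on $[t_1-\delta,t_1+\delta]$. Let $T_2$ be the root mean square of $f_{>k}\circ\Gamma$ on the whole circle. With $q=2L$, Jensen's inequality, (4) and Lemma D.1 give
$$\|T_0\|_q,\ \|T_1\|_q\le(CL)^{J/2}\epsilon,\qquad\|T_2\|_q\le(CL)^{J/2}\|f_{>k}\|.$$
For a constant $A\ge e^2$, each $T_j$ exceeds $A^J$ times its bound with probability at most $A^{-2JL}\le A^{-J}p^2$. Take also $A>3C_0$. By (5), some triple in $\mathscr E$ satisfies
$$T_0,T_1\le(CL)^{J/2}\epsilon,\qquad T_2\le(CL)^{J/2}\|f_{>k}\|.$$

**Conclusion.** For this triple, $|1-e^{it_1}|\ge|x-x'|\ge1$. Apply Lemma A.2 with $t_0=0$, $g_1=f_{\le k}\circ\Gamma$ and $g_2=f_{>k}\circ\Gamma$. Since $x''$ lies on the circle,
$$\|f\|\le2|f(x'')|\le(CL)^{J/2}\big(\delta^{-k}\epsilon+\|f_{>k}\|\big).$$
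Finally, $\delta^{-2k}\epsilon^2\le C^JJ^kp^{-2k-1}\int wf^2\,d\sigma$ and $J^k\le e^Jk!$. Squaring proves the theorem. ∎

## B Proofs of the Main Results from General Theory

### B.1 Proof of Theorem 6

**Lower Bound.** Put $t_j=p^{2j+1}/j!$. Let $k$ be the largest index in $\{0,\dots,J\}$ with $t_k\ge\Theta/2$, and set $k=-1$ if there is none. For $k<j\le J$, the definition of $\Theta$ forces $1/(n\rho_j)\ge\Theta/2$. For $j>J$, (2) gives $n\rho_j\le1$. Hence every $f\in\mathcal F$ satisfies
$$\|f_{>k}\|^2\le\frac{2\|f\|_{\mathcal F}^2}{n\Theta},\qquad\|f_{>J}\|^2\le\frac{\|f\|_{\mathcal F}^2}n.\tag{6}$$
We claim that, for every $w$ as in Theorem 5,
$$\|f\|^2\le\frac{(CL)^J}\Theta\Big(\int wf^2\,d\sigma+\frac{\|f\|_{\mathcal F}^2}n\Big).\tag{7}$$
If $k=-1$, this follows from the first bound in (6). Otherwise apply Theorem 5 to $f_{\le J}$, and use $t_k^{-1}\le2/\Theta$, the bounds (6), and
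$$\int wf_{\le J}^2\,d\sigma\le2\int wf^2\,d\sigma+\frac{2\|f\|_{\mathcal F}^2}n.$$
Taking $w=\pi$ and $w=1-\pi$ in (7) proves part 1. If $\mathcal P_x$ has density $\varrho\le B$, take $w=\pi\varrho/B$ and $w=(1-\pi)\varrho/B$ instead, and use $\mathbb Ef(x)^2\le B\int f^2d\sigma$.

**Upper Bound.** For $\pi=\mathbf 1_S$, add $\kappa\int_Sh^2\,d\sigma$ to both sides of (1). This shows that every nonzero $h\in\mathcal F$ satisfies
$$\kappa_n(\mathbf 1_S)\le\frac2{\|h\|^2}\Big(\int_Sh^2\,d\sigma+\frac{\|h\|_{\mathcal F}^2}n\Big).\tag{8}$$
There is nothing to prove if $\Theta=1$. Otherwise the infimum defining $\Theta$ is attained at some $k\le J\le d$ with $\rho_k>0$. The function $h=u^k$ has components only in degrees $k,k-2,\dots$, so $\|h\|_{\mathcal F}^2\le\|h\|^2/\rho_k$. Lemma D.2 now gives
$$\int_Sh^2\,d\sigma+\frac{\|h\|_{\mathcal F}^2}n\le C^J\Theta\|h\|^2.\tag{9}$$
Combining (8) and (9) proves part 2. ∎

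### B.2 Proofs of Corollaries 7 and 8

For a power series kernel, $K(x,x')-\alpha_ku(x)^ku(x')^k$ is positive semidefinite, so $\|u^k\|_{\mathcal F}^2\le1/\alpha_k$. By (8) and Lemma D.2, for every $k$ with $\alpha_k>0$,
$$\kappa_n^\star(p)\le\frac{2(d+2k)^k}{k!}\Big\{p\Big(\frac{Cp^2}d\Big)^k+\frac1{n\alpha_k}\Big\}.\tag{10}$$

**Corollary 7.** Put $M=\min_k(np^{2k+1}+d^k)$. The choice $k=0$ shows that $M\le np+1\le n$. For large $d$, (2) gives $J\le\lceil\gamma\rceil$ and $1/\rho_k\ge c_\gamma d^k$ for $k\le J$. Thus $n\Theta\ge c_\gamma M$, and Theorem 6 gives the lower bound. Since $M\le n\le d^\gamma$, the minimum defining $M$ is attained at some $k\le\gamma$. Using this $k$ in (10) gives the upper bound. ∎

**Corollary 8.** First let $\log n\le d^\beta$ with $\beta<1$, and put $j=\lceil2m/(1-\beta)\rceil$. For large $d$,
$$N_j\ge\Big(\frac{d-1}j\Big)^j\ge d^{j(1-\beta)/2}\ge n,$$
so $J\le C_\beta m$. For $k\le m$ we have $t_k\ge p^{2m+1}m^{-m}$. For $k>m$, (2) and $n=d^m$ give
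$$\frac1{n\rho_k}\ge\frac{N_{\lceil m\rceil}}n\ge\frac{2^{-\lceil m\rceil}}{\lceil m\rceil!}\ge(Cm)^{-m}.$$
Hence $\Theta\ge(C_pm)^{-m}$, and Theorem 6 gives the lower bound. For the upper bound, use (10) with the even integer $k\in(m-2,m]$. Since $d^k\le n$ and $k\le d$,
$$\kappa_n^\star(p)\le C_{b_0}^m/k!\le(m/C_{b_0})^{-m}.$$

Together these bounds give
$$\frac{\log(1/\kappa_n^\star(p))}{\log n}=\frac{\log m+O(1)}{\log d}.$$
This proves the last assertion when the limit $\beta$ is less than 1. If $\beta\ge1$, use (10) with the even integer $k\in[m,m+2)$. Since $n\le d^k$, it gives $n\kappa_n^\star(p)\le\big(C_{b_0}(2+d/k)\big)^k$. Here $k\ge d^{1-o(1)}$, so the right side is $d^{o(k)}=n^{o(1)}$. The reverse bound $n\kappa_n^\star(p)\ge1$ always holds. ∎

### B.3 Proof of Theorem 10

**Upper Bounds.** We have $n\kappa_n(\pi)\ge n_{\rm eff}$, so it suffices to specialize Proposition 4. For $L^2$ loss take $R=\Sigma$. Then $\|S_\lambda\|_{\rm op}\le1$. Moreover, $\operatorname{Tr}S_\lambda$ is $O(\lambda^{-1/(2\ell)})$ in part 1 and at most $D$ in part 2. For the ATE take $R=\mu\otimes\mu$ with $\mu=\mathbb E\psi(x)$. Since $\mu\otimes\mu\preceq\Sigma$, we have $\operatorname{Tr}S_\lambda=\|S_\lambda\|_{\rm op}\le1$.

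**Lower Bounds.** Let $k\le J$ attain $\Theta$. For part 4 take $h=u^k$ and the slab $S$, which satisfy (9). For part 5 take $h=(u+d^{-1/2})^k$ and the shifted slab $S$ of Lemma D.2. Since $\rho_j$ is nonincreasing, $\|h\|_{\mathcal F}^2\le\|h\|^2/\rho_k$. Lemma D.2 then gives (9) again, together with $(\int h\,d\sigma)^2\ge C^{-J}\|h\|^2$.

Let $\pi=\mathbf 1_S$, $f_0^\star=0$ and $f_1^\star=\pm\theta h$, where
$$\theta^{-2}=4\Big(n\int_Sh^2\,d\sigma+\|h\|_{\mathcal F}^2\Big).$$
Both signs satisfy Assumption 2. The Kullback–Leibler divergence between the two data laws is $2n\theta^2\int_Sh^2\,d\sigma\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Any test between them therefore errs with probability at least $1/4$ under one of the two.

Apply this to the test that selects the hypothesis nearer to an estimate. With probability at least $1/4$, the squared CATE error is at least $\theta^2\|h\|^2$. Likewise, the squared ATE error is at least $\theta^2(\int h\,d\sigma)^2$. By (9), these are at least $C^{-J}/(n\Theta)$ in parts 4 and 5 respectively. ∎

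## C Proof of Theorem 9 (Model 2)

We use two results of Carbery and Wright (2001, Theorems 7 and 8). For a nonzero polynomial $g$ of degree at most $j$, where $j\ge1$, under any log-concave law,
$$\mathbb P(|g|\le\epsilon\|g\|_2)\le C_j\epsilon^{1/j},\qquad\|g\|_q\le C_{j,q}\|g\|_2.\tag{11}$$
Write $r=d_{\rm eff}>1$ and $j=\lceil4\gamma\rceil$. Let $\Pi$ be the orthogonal projection in $L^2(\mathcal P_x)$ onto the orthogonal complement of the polynomials of degree less than $j$.

**Polynomial Approximation.** We claim that
$$\sup_{\|f\|_{\mathcal F}\le1}\|\Pi f\|^2\le C_jr^{-j/4}\le\frac{C_j}n.\tag{12}$$
The supremum equals $\|\Pi T_K\Pi\|_{\rm op}$, where $T_K$ is the integral operator of $K$. This is convex in $K$, so it suffices to treat $K=e^{-t|x-x'|^2}$ uniformly in $t$.

*Case $t\operatorname{Tr}V\le r^{1/4}$.* In the coordinates $z$, each $f$ in the unit ball has the form $f(z)=\mathbb E[\varphi(\omega)e^{i\langle\omega,z\rangle}]$, with $\omega\sim N(0,2tV)$ and $\mathbb E|\varphi(\omega)|^2\le1$. Let $\omega'$ be an independent copy of $\omega$. By Cauchy–Schwarz and (11), for every $z$,
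$$\|\nabla^jf(z)\|_{\rm HS}^2\le\big(\mathbb E\langle\omega,\omega'\rangle^{2j}\big)^{1/2}\le C_j\big(t\sqrt{\operatorname{Tr}V^2}\big)^j.$$
Choose a polynomial $g$ of degree less than $j$ so that every derivative of $f-g$ of order less than $j$ has mean zero. These conditions form a triangular linear system for the coefficients of $g$. Applying the Poincaré inequality $j$ times gives
$$\|f-g\|^2\le C_j\big(\chi t\sqrt{\operatorname{Tr}V^2}\big)^j=C_j\Big(\frac{t\operatorname{Tr}V}{\sqrt r}\Big)^j\le C_jr^{-j/4}.$$

*Case $t\operatorname{Tr}V>r^{1/4}$.* Let $W=|x-x'|^2$ for independent $x,x'$. Then $\mathbb EW=2\operatorname{Tr}V$. The Poincaré inequality for the product law gives
$$\operatorname{Var}W\le16\chi\operatorname{Tr}V^2\le\frac{16(\operatorname{Tr}V)^2}r.$$
By (11) with $q=2j$, we have $\mathbb P(W\le\operatorname{Tr}V)\le C_jr^{-j}$. Hence
$$\|T_K\|_{\rm op}^2\le\mathbb Ee^{-2tW}\le e^{-2r^{1/4}}+C_jr^{-j}\le C_jr^{-j/2}.$$
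This proves (12).

**Extrapolation.** Let $0\le w\le1$ with $\mathbb Ew\ge p$, and put $g=f-\Pi f$. We have $\mathbb E[wg^2]\ge c_jp^{2j-1}\|g\|^2$. This is immediate for $j=1$. For $j\ge2$, it holds because (11) gives $|g|\ge c_jp^{j-1}\|g\|$ outside a set of probability $p/2$. Combining this with (12),
$$\|f\|^2\le C_jp^{-(2j-1)}\Big(\mathbb E[wf^2]+\frac{\|f\|_{\mathcal F}^2}n\Big).$$
Take $w=\pi$ and $w=1-\pi$, and note that $2j-1\le8\gamma+1$. ∎

## D Technical Lemmas

The first lemma is a moment comparison that remains effective for small exponents. We claim no novelty for it and include a proof for completeness. The proof is the differentiation argument of Gross (1975), as used for holomorphic and log-subharmonic functions (Janson, 1983; Graczyk et al., 2010), followed by a complex rotation. Related complex Gaussian vectors appear in Chen et al. (2026).

**Lemma D.1.** Let $g$ be a real polynomial of degree at most $j$ on a unit sphere of any dimension. For $q\ge1$ and $0<r\le q$,
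$$\|g\|_q\le2^{1+1/r}(4q/r)^{j/2}\|g\|_r.$$

*Proof.* We first prove the inequality for standard Gaussian measure on $\mathbb R^D$, without the factor $2^{1+1/r}$. Let $X,Y$ be independent standard Gaussian vectors, and put $Z_\tau=\sqrt{1+\tau}\,X+i\sqrt\tau\,Y$. For $\eta>0$, the function $U=\frac12\log(|g|^2+\eta)$ is smooth and subharmonic on $\mathbb C^D=\mathbb R^{2D}$. Define
$$\Phi(s,\tau)=\frac1s\log\mathbb Ee^{sU},\qquad I=\frac{\mathbb E[e^{sU}|\nabla U|^2]}{\mathbb Ee^{sU}},$$
with all functions evaluated at $Z_\tau$. Polynomial growth justifies differentiation under the expectation. The Gaussian logarithmic Sobolev inequality and the heat equation give, respectively,
$$\partial_s\Phi=\frac{\operatorname{Ent}(e^{sU})}{s^2\,\mathbb Ee^{sU}}\le\frac{1+\tau}2I,\qquad\partial_\tau\Phi=\frac{\mathbb E\Delta e^{sU}}{2s\,\mathbb Ee^{sU}}\ge\frac s2I.$$
Thus $s\mapsto\Phi(s,q/s-1)$ is nonincreasing on $[r,q]$. Letting $\eta\to0$ gives $\|g(X)\|_q\le\|g(Z_\tau)\|_r$ for $\tau=q/r-1$.

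Write $\tau=\sinh^2t$ with $t\ge0$. For every real $\theta$, the vector $X\cos(\theta+it)+Y\sin(\theta+it)$ has the law of $Z_\tau$. Given $X$ and $Y$, we have $g(X\cos z+Y\sin z)=e^{-ijz}P(e^{iz})$ for a polynomial $P$. Since $|P|^r$ is subharmonic, its mean on the circle of radius $e^{-t}$ is at most its mean on the unit circle. Hence $\|g(Z_\tau)\|_r\le e^{jt}\|g(X)\|_r$. The Gaussian inequality follows from $e^t\le2\cosh t=2\sqrt{q/r}$.

If $g$ is homogeneous of degree $i\le j$, its Gaussian $L^s$ norm is $\||X|^i\|_s$ times its spherical $L^s$ norm. The first factor is nondecreasing in $s$, so the same inequality holds on the sphere. In general, the even and odd parts of $g$ agree on the sphere with homogeneous polynomials of degree at most $j$. Each is bounded by $\max(|g(x)|,|g(-x)|)$, so its $L^r$ norm is at most $2^{1/r}\|g\|_r$. The triangle inequality in $L^q$ finishes the proof. ∎

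**Lemma D.2 (Slabs).** Let $8e^{-d/8}\le p\le1/2$ and $s\in\{0,d^{-1/2}\}$. Let $S=\{|u+s|\le b\}$ have measure $p$, and let $h=(u+s)^k$. Then
$$\int_Sh^2\,d\sigma\le p\,(Cp^2/d)^k.$$
If $s=0$, then $\|h\|^2\ge k!/(d+2k)^k$. If $s=d^{-1/2}$ and $k\le d$, then
$$12^{-k}\frac{k!}{d^k}\le\Big(\int h\,d\sigma\Big)^2\le\|h\|^2\le2\cdot8^k\frac{k!}{d^k}.$$

*Proof.* The condition on $p$ implies $d\ge23$. The density of $\sqrt d\,u$ is proportional to $(1-t^2/d)^{(d-3)/2}$, and it is at least an absolute constant $c_0$ on $[-3/2,3/2]$. Chebyshev's inequality gives $b\sqrt d\le3$. Hence
$$p\ge2c_0\min(b\sqrt d,1/2)\ge c_0b\sqrt d/3.$$
The first claim follows from $\int_Sh^2\,d\sigma\le pb^{2k}$.

The even moments of $u$ satisfy
$$\frac{k!}{(d+2k)^k}\le\int u^{2k}\,d\sigma=\prod_{i=0}^{k-1}\frac{2i+1}{d+2i}\le\frac{2^kk!}{d^k}.$$
This gives the claim for $s=0$. For $s=d^{-1/2}$, the upper bound follows from $h^2\le4^k(u^{2k}+d^{-k})$. Every term in the binomial expansion of $h$ has nonnegative mean. Keeping the term containing $u^{2i}$, where $i=\lfloor k/2\rfloor$, gives $\int h\,d\sigma\ge3^{-i}i!\,d^{-k/2}$. The lower bound follows from $k!\le4^k(i!)^2$. ∎

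## E Limitations

The guarantees come from extrapolation within the outcome model, so they require that model to be well specified. A bounded norm in a rotation-invariant RKHS is restrictive in high dimensions: by (2), a degree-$k$ harmonic of unit variance has squared norm at least $N_k$. Outcomes of norm $M\ge1$ multiply the error bounds by at most $M^2$.

Some condition on both the kernel and the covariates is necessary. If a function $f\in\mathcal F$ vanishes on one arm, then (1) gives $n\kappa\le\|f\|_{\mathcal F}^2/\|f\|^2$. This happens, with a ratio polynomial in $d$, when treatment equals a binary covariate or when an additive Sobolev kernel meets a threshold rule.

The bounds of Theorem 6 match only up to $(CL)^J$, and our constants are too large to be informative in small dimensions. The minimax lower bounds concern the ATE and one least favorable contrast class, and particular contrast classes may be easier. Under Model 2 we have not determined the optimal power of $p$ or the behavior beyond polynomial sample sizes.
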